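\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\large\bf COUNTING TRANSIENT CHANGES THAT ARE TOO SHORT TO BE LOCATED}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of change-points among $n$ independent observations is estimated when the changes are numerous but brief. Suppose that there are $J\ge n^\gamma$ change-points, $0<\gamma<1$, that all segments have length at least $c\log n$, and that the pairs of adjacent distributions lie in a fixed compact set, with Kullback--Leibler divergence at least $I>0$ in both directions. We construct a lower confidence bound for $J$ that is valid for all independent sequences and recovers $(1-o(1))J$ when $cI>1-2\gamma$, although locating the changes can require $cI\ge1-\gamma$. Under a moment condition, no equally valid bound has a lower threshold. Between this threshold and the detection boundary, we find the exact exponent of the number of changes that can be certified. For transient changes of length at least $c\log n$ between two fixed distributions that are not mutually singular, with in-control periods of length at least three, we also find the minimax exponent of the counting error. It is attained without knowing either distribution.
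\end{abstract}

\section{Introduction to counting transient changes}

A transient change is an excursion of an observed process from its base distribution $F$ to another distribution $G$, followed by a return to $F$. A long record may contain many such excursions, at unknown times and of unknown durations. This article is about their number.

In applications, this number may matter more than the individual times. The frequency of spikes enters models of electricity prices, and an occultation survey can estimate how often stars are dimmed without confirming any single event \cite{MR}. Such episodes tend to be short, and $G$ is seldom known.

Baron and Malov \cite{BM} detect an unknown number of transient changes between known distributions by a self-correcting CUSUM procedure, with familywise control of false alarms and false readjustments. They also raise the case of unknown distributions, possibly different for each change, and estimate them from segments whose length is a power of the sample size $n$. Familywise control has a price: an isolated episode of $\ell$ observations must carry information $\ell D(G\|F)$ of about $\log n$ to stand out. Conditions of this type run through the general theory of multiple change-points \cite{VFLR}.

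Lower confidence bounds for the number $J$ of change-points follow from simultaneous multiscale tests \cite{FMS,Fr,JW}, and Hore and Ramdas \cite{HR} construct a distribution-free bound from conformal $p$-values. By controlling the false discovery rate, Davis and Walther \cite{DW} reduce the multiplicity term from $\log n$ to $\log(n/J)$. As they point out, the resulting count is no longer a confidence bound.

The closest results concern sparse mixtures, whose detection boundaries are known \cite{In,DJ,CW}, also for signals arranged in blocks \cite{KW}. Meinshausen and Rice \cite{MR} bound the number of false hypotheses by the excess of small $p$-values. Cai, Jin and Low \cite{CJL} estimate the weight of a normal mixture at nearly the minimax rate throughout the detectable region. In these two works the units to be counted are given in advance and the null distribution is known. Neither holds for change-points.

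Here we determine how much evidence is needed to count changes. Throughout, observations are independent, the number of changes is measured by $n^\gamma$ with $0<\gamma<1$, and their duration by $\ell=\lceil c\log n\rceil$.

The first result concerns the general change-point model, in which no distribution has to recur. We construct a lower confidence bound $\widehat J$ that is valid for every independent sequence. Suppose that $J\ge n^\gamma$, all segments have length at least $\ell$, and the pairs of adjacent distributions range over a fixed compact set, with divergence at least $I>0$ in both directions. Then $\widehat J=(1-o(1))J$, with the stated confidence, as soon as
\[
cI>1-2\gamma .
\]
For $J\approx n^\gamma$, this asks for information $\log(n/J^2)$ per change, in place of $\log n$ or $\log(n/J)$. The same curve describes the procedure of \cite{MR} in the normal mixture model, where it can be improved \cite{CJL}. We show that, under a moment condition, \emph{no} distribution-free bound for the number of change-points can improve it. Strictly between this curve and the detection boundary, the number of changes that can be certified in the worst case is $n^{u+o(1)}$ for an explicit exponent $u$, and $\widehat J$ attains it.

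The second result concerns the model of \cite{BM} with two fixed unknown distributions. Let the transient changes have length at least $\ell$ and total length at most $n^\gamma$, and let the in-control periods have length at least three. For any $F\ne G$ that are not mutually singular, we find the minimax exponent of the counting error. A single estimator attains it without knowing $F$, $G$, $c$ or $\gamma$. In particular, $n^{\gamma-o(1)}$ transient changes can be counted, and $G$ can be estimated, everywhere strictly above the boundary at which their existence becomes detectable with $F$ and $G$ known.

Section 2 defines the exponents and collects auxiliary results. Section 3 treats the general model and Section 4 the model with two distributions. The impossibility results are proved in the Appendix.

\section{Exponents and auxiliary results}

\subsection{The model}

Let $X_1,\ldots,X_n$ be independent with distributions $P_1,\ldots,P_n$ on a space with a countably generated $\sigma$-field, for example $\mathbb R^p$. A point $t$ is a {\sl change-point} if $P_t\ne P_{t+1}$. The $J$ change-points divide $(0,n]$ into {\sl segments}. In the {\sl two-distribution model},
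\[
P_t=G\ \text{ for } t\in\bigcup_{k=1}^K(a_k,b_k],\qquad P_t=F\ \text{ otherwise},
\]
where $F\neq G$ and $0<a_1<b_1<\dots<a_K<b_K<n$, so that $J=2K$. The set of these intervals is a {\sl configuration}.

Fix $\gamma\in(0,1)$ and $c>0$, and put $\ell=\lceil c\log n\rceil$. The error level $\alpha\in(0,1)$ may depend on $n$, provided $\log(1/\alpha)\le n^{o(1)}$; for instance, $\alpha=1/n$ is allowed. All $o(1)$ terms are deterministic and uniform over the class of sequences under consideration.

Let $D(G\|F)$ be the Kullback--Leibler divergence. Put $\psi(0)=0$ and
\[
\psi(\lambda)=\log\E_G\Big(\frac{dG}{dF}\Big)^{\lambda},\qquad 0<\lambda\le1,
\]
with $\psi(\lambda)=\infty$ unless $G\ll F$. The results are expressed through two exponents,
\begin{align}
v=v(F,G)&=\max_{0\le\lambda\le1}\big\{(1-\lambda)\gamma+\lambda-c\psi(\lambda)\big\},\label{v}\\
u=u(F,G)&=\gamma+\inf_{0\le\lambda<1}\frac{c\psi(\lambda)-\lambda(1-2\gamma)}{1-\lambda}.\label{u}
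\end{align}
The maximum exists because $\psi$ is lower semicontinuous. Always $u\le\gamma\le v$. The equation $v=2\gamma$ will be the detection boundary. If $v<2\gamma$, then comparison of the two formulas gives $u\ge2\gamma-v>0$. If $\psi(\lambda)<\infty$ for some $\lambda>0$, then $\psi(\lambda)/\lambda$ decreases to $D(G\|F)$ as $\lambda\downarrow0$, and therefore
\begin{equation}\label{uless}
u<\gamma\quad\Longleftrightarrow\quad cD(G\|F)<1-2\gamma .
\end{equation}

\subsection{Partitions, tilting, and deviations}

Fix nested partitions $\mathcal P_2,\mathcal P_3,\ldots$ that generate the $\sigma$-field, where $\mathcal P_d$ has $d$ cells, some possibly empty. For a given $d$, the vectors of cell probabilities of $F$ and $G$ are denoted by $f$ and $g$, and $\psi_d$ is the function $\psi$ computed from them. Empirical distributions always refer to cells.

Two standard facts are used. First, $D(g\|f)\uparrow D(G\|F)$ and $\psi_d(\lambda)\uparrow\psi(\lambda)$ as $d\to\infty$ \cite{vEH}. Second, $w$ observations have at most $(w+1)^d$ possible empirical distributions $h$, and for an i.i.d.\ sample from $g$,
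\begin{equation}\label{types}
(w+1)^{-d}e^{-wD(h\|g)}\le\P\{\text{the empirical distribution is }h\}\le e^{-wD(h\|g)}
\end{equation}
(\cite{CT}, Section 11.1). Recall also that $D$ is jointly lower semicontinuous.

\begin{lemma}\label{tilt}
Let $F\ne G$, and let $c\psi(\lambda)>(1-\lambda)\theta_0+\lambda\theta_1$ for all $\lambda\in[0,1]$. Then for every sufficiently large $d$ we have $f\ne g$, and there is a probability vector $h$, supported on $\{j:g_j>0\}$, such that
\begin{gather*}
-cD(h\|g)>\theta_0,\qquad cD(h\|f)-2cD(h\|g)>\theta_1,\\
D(h\|f)>D(h\|g),\qquad \sum_{j:\,g_j>0}h_jf_j/g_j\le1 .
\end{gather*}
\end{lemma}

\begin{proof}
Put $\Xi_d(\lambda)=c\psi_d(\lambda)-(1-\lambda)\theta_0-\lambda\theta_1$. The sets $\{\Xi_d>0\}$ are open in $[0,1]$ and increase to $[0,1]$. Hence, for large $d$, we have $\Xi_d>0$ on $[0,1]$ and $f\ne g$. If $f_j=0<g_j$ for some $j$, then $h=g$ has all the required properties.

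Otherwise $\psi_d$ is smooth and convex. Let $\lambda$ minimize $\Xi_d$ on $[0,1]$, and put $h_j=g_j(g_j/f_j)^\lambda e^{-\psi_d(\lambda)}$. Then
\[
D(h\|g)=\lambda\psi_d'(\lambda)-\psi_d(\lambda),\qquad
D(h\|f)-D(h\|g)=\psi_d'(\lambda)\ge D(g\|f)>0 .
\]
So the tangent to $\psi_d$ at $\lambda$ takes the value $-D(h\|g)$ at $0$ and the value $D(h\|f)-2D(h\|g)$ at $1$. The tangent to $\Xi_d$ at its minimizer is positive on $[0,1]$, which gives the first two inequalities. Finally, with $Y=g/f$, Chebyshev's association inequality gives $\E_g(Y^\lambda Y^{-1})\le\E_gY^\lambda\,\E_gY^{-1}\le\E_gY^\lambda$. This is the last inequality.
\end{proof}

Deviations will be measured by the function $\eta(N,y)=2\sqrt{yN}+4y$.

\begin{lemma}\label{bern}
Let $|\xi_t|\le T_t\le1$, and suppose that the pairs $(\xi_t,T_t)$ can be split into $q$ classes, each consisting of independent pairs. Put $N=\sum T_t$, $\mu=\E N$ and $y=qx$, where $x>0$. With probability at least $1-2qe^{-x}$,
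\begin{equation}\label{dev}
\Big|\sum(\xi_t-\E\xi_t)\Big|\le\sqrt{2y\mu}+y .
\end{equation}
Whenever \eqref{dev} holds for $\xi_t=T_t$, we have
\[
\sqrt{2y\mu}+y\le\eta(N,y)\le3\sqrt{y\mu}+7y .
\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the part of $\mu$ that comes from class $j$. The sum over this class has variance at most $\mu_j$. By Bernstein's inequality (\cite{BLM}, Section 2.8), it deviates from its mean by more than $\sqrt{2\mu_jx}+2x/3$ with probability at most $2e^{-x}$. Summation and the Cauchy--Schwarz inequality give \eqref{dev}. For $\xi_t=T_t$, it implies $|N-\mu|\le\mu/2+2y$. Hence $\mu\le2N+4y$ and $N\le3\mu/2+2y$, and the last claim follows.
\end{proof}

\section{Multiple changes and the probability of overcounting}

A statistic $\widetilde J$, possibly randomized, is a {\sl distribution-free bound of level $\alpha$} if
\[
\P\{\widetilde J>J\}\le\alpha\qquad\text{for all }P_1,\ldots,P_n .
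\]
Such a bound need not avoid false alarms. It can tolerate far more false alarms than there are changes, provided that their expected number is subtracted. Then only their fluctuation has to be smaller than $J$. We estimate the expected number by shuffling the data within short blocks; permutations serve a similar purpose for multiple tests in \cite{MB}.

\subsection{The shuffled count}

For $n\ge3$, let
\[
m=\lceil\log n\rceil,\quad r=\lceil\sqrt m\,\rceil,\quad L=m^2,\quad B=m^4,\quad \ep_n=2mBe^{-\sqrt r},
\]
so that $\ep_n\to0$. A {\sl setting} is a quadruple of integers $(d,w,z,o)$ with $2\le d\le m$, $1\le w\le L$, $1\le z\le m$ and $0\le o<B$. There are at most $m^8$ settings. For each of them, proceed as follows.

\begin{itemize}
\item[(i)] The {\sl blocks} are the intervals $(o+iB,\,o+(i+1)B]$ contained in $(0,n]$.

\item[(ii)] A point $t$ is {\sl marked} if its window $(t-r,t+r]$ lies in a block, and the counts of some cell of $\mathcal P_d$ in the two halves of the window differ by more than $r^{3/4}$. Let $Z_i$ be the largest number of marked points of block $i$ with disjoint windows.

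\item[(iii)] Block $i$ raises an {\sl alarm} if $Z_i\ge m$, or if it contains two adjacent intervals of lengths $w$ and $L$, in either order, such that $wD(\widehat h\|\widehat p)\ge z$. Here $\widehat h$ is the empirical distribution on the interval of length $w$, and $\widehat p$ is the empirical distribution on the union. This is a variant of Gutman's test \cite{Gu}.

\item[(iv)] The {\sl score} of block $i$ is $U_i=\max(1,Z_i)$ if it raises an alarm, and $U_i=0$ otherwise. Let $U_i^*$ be its score after a uniform random permutation of its observations, drawn independently for each block. Put $U=\sum U_i$ and $U^*=\sum U_i^*$.
\end{itemize}

With $y=B\log(4m^8/\alpha)$, define
\begin{equation}\label{Jhat}
\widehat J=\frac1{1+\ep_n}\,\max_{\text{settings}}\big(U-U^*-\eta(U,y)-\eta(U^*,y)\big)^+ .
\end{equation}
Its computation takes $n(\log n)^{O(1)}$ operations. The constants are chosen for the proofs and are not tuned to moderate $n$.

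\subsection{Probability of overcounting}

Apply Lemma~\ref{bern} with $q=1$ to the variables $U_i/B$ and to the variables $U_i^*/B$. On an event $\Omega$ of probability at least $1-\alpha$, for all settings,
\begin{equation}\label{Omega}
|U-\E U|\le\eta(U,y)\le3\sqrt{y\,\E U}+7y,\quad\text{and the same holds for }U^* .
\end{equation}

Let $J_i$ be the number of change-points $t$ such that both $t$ and $t+1$ lie in block $i$. If $J_i=0$, the block is exchangeable and $\E U_i=\E U_i^*$. Therefore,
\begin{equation}\label{Delta}
\Delta:=\E U-\E U^*=\sum_{i:\,J_i\ge1}(\E U_i-\E U_i^*).
\end{equation}
By Hoeffding's inequality, a window of i.i.d.\ observations produces a mark with probability at most $2de^{-\sqrt r}$. So the expected number of such marks in a block is at most $\ep_n$. Among disjoint windows of block $i$, at most $J_i$ fail to be i.i.d. If $J_i\ge1$, it follows that $\E U_i\le J_i+\ep_n\le(1+\ep_n)J_i$. Thus $\Delta\le(1+\ep_n)J$ for every setting. Together with \eqref{Jhat} and \eqref{Omega}, this proves the following.

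\begin{proposition}\label{valid}
For every $n\ge3$ and all $P_1,\ldots,P_n$, we have $\widehat J\le J$ on $\Omega$. Hence $\widehat J$ is a distribution-free bound of level $\alpha$.
\end{proposition}

\subsection{Precision of the bound}

Let $\Q$ be a fixed set of pairs $(F,G)$ with $F\ne G$. Assume that it is compact in total variation and contains $(G,F)$ together with $(F,G)$. Let $\Gamma_n(\Q)$ be the class of sequences $P_1,\ldots,P_n$ such that $J\ge n^\gamma$, all segments have length at least $\ell$, and $(P_t,P_{t+1})\in\Q$ at every change-point. Put
\[
I(\Q)=\inf_{\Q}D(G\|F),\qquad u(\Q)=\inf_{\Q}u(F,G).
\]
By compactness, $I(\Q)>0$, and there is $d_0$ such that $\min_\Q\|f-g\|>0$ for every $d\ge d_0$. Here and below, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{null}
Fix $d$ and $s\in(0,1]$, and let $z=\lceil s\log n\rceil$. Then $\E U_i^*\le n^{-s+o(1)}$ for every block, whatever $P_1,\ldots,P_n$ are.
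\end{lemma}

\begin{proof}
Consider first an i.i.d.\ block with cell probabilities $p$. Disjoint windows are independent, so that for large $n$,
\[
\P\{Z_i\ge m\}\le(2dBe^{-\sqrt r})^m\le\ep_n^m\le e^{-z}.
\]
In step (iii), let $\widehat h'$ be the empirical distribution on the interval of length $L$. The function $p'\mapsto wD(\widehat h\|p')+LD(\widehat h'\|p')$ is minimized by $\widehat p$, and hence
\[
wD(\widehat h\|\widehat p)\le wD(\widehat h\|p)+LD(\widehat h'\|p).
\]
By \eqref{types}, the right side reaches $z$ with probability at most $(L+1)^{2d}e^{-z}$. There are at most $2B$ pairs of intervals, so an alarm has probability at most $3B(L+1)^{2d}e^{-z}$.

Now take any block and condition on its empirical distribution $p$. After shuffling, its cell labels form an i.i.d.\ sample from $p$, conditioned to have empirical distribution $p$. By \eqref{types}, this conditioning multiplies probabilities by at most $(B+1)^d$. Since $U_i^*\le B$, the lemma follows.
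\end{proof}

Call a change-point $t$ {\sl central} if $(t-\ell,t+\ell]$ lies in one block.

\begin{lemma}\label{geom}
For a sequence in $\Gamma_n(\Q)$, there is an offset $o$ for which $(1-o(1))J$ change-points are central. For fixed $d\ge d_0$, each central change-point is marked with probability $1-o(1)$. For large $n$, every block with a central change-point has at least one of the following properties.
\begin{itemize}
\item[(a)] For every fixed $d\ge d_0$, we have $Z_i\ge m$ with probability $1-o(1)$.
\item[(b)] For some $(F,G)\in\Q$, it contains $L$ consecutive observations from $F$ adjacent to $\ell$ consecutive observations from $G$.
\end{itemize}
\end{lemma}

\begin{proof}
A change-point in $[B,n-B]$ fails to be central for at most $2\ell$ of the $B$ offsets. So some offset has at least $(J-2B)(1-2\ell/B)$ central change-points. They are marked with probability $1-o(1)$ by Chebyshev's inequality, and their windows are disjoint once $\ell\ge2r$. If a block has at least $2m$ of them, (a) follows from Markov's inequality applied to the number of unmarked ones.

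Otherwise $J_i\le2m+1$, because there is at most one non-central change-point near each end of the block. The change-points then leave a homogeneous piece of length at least $B/(2m+2)\ge L\ge\ell$. A central change-point lies on one side of this piece. The end of the piece on that side is a change-point at distance at least $\ell$ from both ends of the block, and the segment beyond it has length at least $\ell$. Since $\Q$ is symmetric, (b) holds.
\end{proof}

\begin{proposition}[Distribution-free counting]\label{power}
For sequences in $\Gamma_n(\Q)$, the following statements hold on the event $\Omega$, whose probability is at least $1-\alpha$.
\begin{enumerate}
\item If $cI(\Q)>1-2\gamma$, then $(1-o(1))J\le\widehat J\le J$.
\item If $v(F,G)<2\gamma$ for all $(F,G)\in\Q$, and $0<u'<u(\Q)$, then $n^{u'}\le\widehat J\le J$ for all sufficiently large $n$.
\end{enumerate}
\end{proposition}

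\begin{proof}
We use settings with the offset of Lemma~\ref{geom}, $w=\ell$, a fixed $d\ge d_0$, and $z=\lceil s\log n\rceil$ for a fixed $s\in(0,1]$. By Lemma~\ref{null} and \eqref{Delta},
\begin{equation}\label{Dlow}
\E U^*\le n^{1-s+o(1)},\qquad \Delta\ge\sum_{i:\,J_i\ge1}\E U_i-Jn^{-s+o(1)} .
\end{equation}
Since $\E U=\Delta+\E U^*$, inequalities \eqref{Omega} give
\[
(1+\ep_n)\widehat J\ge\Delta-n^{o(1)}\big(\sqrt{\Delta^+}+n^{(1-s)/2}\big).
\]
Consequently,
\begin{equation}\label{enough}
\widehat J\ge(1-o(1))\Delta\quad\text{if } \Delta\ge n^{\beta-o(1)}\text{ for some }\beta>(1-s)/2 .
\end{equation}

1. Choose $s\in(0,1]$ with $1-2\gamma<s<cI(\Q)$. The sets $\{(F,G):cD(g\|f)>s\}$ are open, increase with $d$, and cover $\Q$. Fix $d\ge d_0$ for which this set contains $\Q$. By lower semicontinuity, there is $\delta>0$ such that $cD(h\|p)>s+\delta$ for all $(h,p)$ in a neighborhood of the compact set of the corresponding pairs $(g,f)$. In case (b) of Lemma~\ref{geom}, the pair $(\widehat h,\widehat p)$ falls in this neighborhood with probability $1-o(1)$, because $\ell\to\infty$ and $\ell/L\to0$.

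Thus, in both cases, a central change-point is marked and its block raises an alarm with probability $1-o(1)$. The score of a block is at least the number of its central change-points with these two properties. By \eqref{Dlow}, $\Delta\ge(1-o(1))J$, and \eqref{enough} applies with $\beta=\gamma$.

2. Take $(F,G)\in\Q$. Lemma~\ref{tilt} applies with $\theta_0=u'-\gamma$ and $\theta_1=1-2\gamma$. Indeed, its condition follows from $u'<u$ for $\lambda<1$, and from $v<2\gamma$ for $\lambda=1$. Obtain $d\ge d_0$ and $h$ from it. Taking $\beta$ close enough to $\gamma-cD(h\|g)$, we find $\beta$ and $s\in(0,1]$ with
\[
u'<\beta<\gamma-cD(h\|g),\qquad \max(\gamma-\beta,\,1-2\beta)<s<cD(h\|f).
\]
Let $h_n\to h$ be possible empirical distributions of $\ell$ observations, with support inside that of $g$. There are $\delta>0$ and a neighborhood of $(F,G)$ such that, for large $n$, every pair $(F',G')$ in this neighborhood has two properties. First, by \eqref{types} and continuity, $\ell$ observations from $G'$ have empirical distribution $h_n$ with probability at least $n^{\beta-\gamma+\delta}$. Second, by lower semicontinuity, pooling $h_n$ with $L$ independent observations from $F'$ gives $\ell D(h_n\|\widehat p)\ge z$ with probability at least $1/2$. So a block that satisfies (b) with $(F',G')$ raises an alarm with probability at least $n^{\beta-\gamma+\delta}/2$. The same is true of a block that satisfies (a).

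Cover $\Q$ by finitely many such neighborhoods. At least $J/(2B)$ blocks contain a central change-point, and a fixed positive fraction of them is served by the parameters $(d,s,\beta,\delta)$ of a single neighborhood. For this setting, \eqref{Dlow} and $s>\gamma-\beta$ yield
\[
\Delta\ge Jn^{\beta-\gamma+\delta-o(1)}-Jn^{-s+o(1)}\ge n^\beta
\]
for large $n$. It remains to apply \eqref{enough} and $\beta>u'$.
\end{proof}

The next proposition shows that these guarantees cannot be improved, and that they cover changes which cannot be located. It is proved in the Appendix.

\begin{proposition}[Limits of counting and locating]\label{converse}
Let $F\ne G$ be known. Consider configurations of the two-distribution model with $J\ge n^\gamma$ and all segments of length at least $\ell$.
\begin{enumerate}
\item For every distribution-free bound $\widetilde J$ of level $\alpha$ and every $\ep>0$, there are such configurations under which
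\[
\P\{\widetilde J\le n^{u^++\ep}\}\ge1-\alpha-o(1),\qquad u^+=\max\{u(F,G),0\}.
\]
\item Let $0<\sigma<1-cD(G\|F)$. For every procedure that selects at most $n^\sigma$ time points, there are such configurations under which the expected number of intervals $(a_k,b_k]$ containing a selected point is $o(K)$.
\end{enumerate}
\end{proposition}

\begin{remark}\rm
(i) Suppose that some pair in $\Q$ has $cD(G\|F)<1-2\gamma$ and $\psi(\lambda)<\infty$ for some $\lambda>0$. By \eqref{uless} and part 1, every distribution-free bound certifies only a polynomially small fraction of the changes in the worst case. In this sense the threshold $1-2\gamma$ is sharp. Part 1 also shows that $u(\Q)$ is the exact exponent in part 2 of Proposition~\ref{power}.

(ii) If $cD(G\|F)<1-\gamma$, part 2 allows $\sigma>\gamma$. Then even a list polynomially longer than $n^\gamma$ misses almost all the changes. For $1-2\gamma<cI(\Q)<1-\gamma$, nearly all changes are therefore certified to exist, while in the worst case almost none can be located.
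\end{remark}

\section{Nuisance parameters. Counting changes between two unknown distributions}

The obstacle in part 1 of Proposition~\ref{converse} is that a distribution-free bound must allow the few conspicuous episodes to be the only ones. When all transient changes have the same distribution, the conspicuous episodes reveal how many others are hidden. In this section we assume the two-distribution model, with $F$ and $G$ unknown and all segments of length at least three.

\subsection{Filtered jump statistics}

Let $e_t\in\{0,1\}^d$ indicate the cell of $\mathcal P_d$ that contains $X_t$. A {\sl filter} is a vector $\nu$ of $d$ nonnegative integers with sum $w$, where $2\le d\le n$ and $0\le w\le n$. For $3\le t\le n-3$, let $T_t$ be the indicator of the event
\[
t+3+w\le n\quad\text{and}\quad e_{t+4}+\dots+e_{t+3+w}=\nu .
\]
Define a count and a $d\times d$ matrix,
\[
N_\nu=\sum_tT_t,\qquad
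M_\nu=\sum_tT_t\,\langle e_{t+1}-e_t,\;e_{t+2}-e_{t-1}\rangle\,e_{t-2}\,e_{t+3}^\top .
\]
The product of differences is related to the lag-based estimators of the sum of squared jumps \cite{MS,HNX}. The use of three observations on each side parallels the identification of mixtures in \cite{HZ}. The filter serves to discard most of the in-control data.

The factors of each summand involve disjoint sets of observations, and $\E(e_{t+1}-e_t)=0$ unless $t$ is a change-point. Therefore,
\begin{equation}\label{Phi}
\E M_\nu=\Phi(f,g,R^+,R^-):=\|g-f\|^2\big(R^+fg^\top+R^-gf^\top\big),
\end{equation}
where $R^+=\sum_k\E T_{a_k}$ and $R^-=\sum_k\E T_{b_k}$. Let $\pi_\nu(f,g)$ be the maximum, over $0\le i\le w$, of the probability that $i$ observations from $f$ and $w-i$ observations from $g$ have total cell counts $\nu$. This function is symmetric in $f$ and $g$, and $0\le R^\pm\le K\pi_\nu(f,g)$.

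Put
\[
q=w+6,\qquad x=\log(1/\alpha)+3d\log q,\qquad \eta_\nu=2\eta(N_\nu,qx).
\]
Summands whose indices agree modulo $q$ are independent. Apply Lemma~\ref{bern} to $N_\nu$ and to the $d^2$ entries of $M_\nu/2$. There are at most $q^d$ filters with given $d$ and $w$, and
\[
\sum_{d\ge2}\sum_{q\ge6}q^d\cdot2q(d^2+1)\,\alpha q^{-3d}<\alpha .
\]
Hence, on an event $\Omega'$ of probability at least $1-\alpha$, for all filters,
\begin{equation}\label{Omega2}
\|M_\nu-\E M_\nu\|_\infty\le\eta_\nu\le6\sqrt{qx\,\E N_\nu}+14qx ,
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry.

Call a triple $(k,F',G')$, with $k\in\{0,\ldots,n\}$, {\sl compatible} with the data if for every filter there are $R_1^+,R_1^-\in[0,k\pi_\nu(f',g')]$ such that
\[
\|M_\nu-\Phi(f',g',R_1^+,R_1^-)\|_\infty\le\eta_\nu .
\]
Following the parsimony principle of \cite{Do,FMS}, let $(\widehat K,\widehat F,\widehat G)$ be a compatible triple with the smallest $k$. If there is none, put $\widehat K=0$. On $\Omega'$ the true triple is compatible, so that $\widehat K\le K$. We make no claim about the cost of computing this estimator.

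\subsection{Precision of the estimator}

\begin{lemma}\label{stab}
For probability vectors $f\ne g$, there is a constant $C$ with the following property. Let $R^\pm\ge0$, $R=R^++R^->0$ and $0\le\ep\le1/C$. If probability vectors $f',g'$ and numbers $R_1^\pm\ge0$ satisfy
\[
\|\Phi(f',g',R_1^+,R_1^-)-\Phi(f,g,R^+,R^-)\|_\infty\le\ep R,
\]
then, after interchanging $(f',R_1^+)$ and $(g',R_1^-)$ if necessary,
\[
\|f'-f\|+\|g'-g\|\le C\ep,\qquad |R_1^+-R^+|\le C\ep R .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $R=1$. Let $\one$ be the vector of ones and $S=(\Phi+\Phi^\top)/(2\cdot\one^\top\Phi\one)$. From \eqref{Phi},
\begin{gather*}
\one^\top\Phi\one=\|g-f\|^2(R^++R^-),\qquad 2S\one=f+g,\\
4(S\one\one^\top S-S)=(g-f)(g-f)^\top,\\
(\Phi^\top-\Phi)\one=\|g-f\|^2(R^+-R^-)(g-f).
\end{gather*}
The same identities hold for the second set of parameters. Since $\one^\top\Phi\one=\|g-f\|^2$ is a positive constant, all left sides change by $O(\ep)$ for small $\ep$, uniformly in $R^+\in[0,1]$. Near a nonzero vector, the outer square determines the vector up to sign in a Lipschitz manner. The interchange leaves $\Phi$ unchanged and reverses the sign of $g'-f'$, so we may assume $g'-f'=g-f+O(\ep)$. The second identity now gives the bound for $f'$ and $g'$. The first and the last give the bound for $R_1^+$.
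\end{proof}

Let $\Theta_n$ be the class of configurations in which all in-control segments have length at least three, all transient intervals have length at least $\ell$, and $\sum_k(b_k-a_k)\le n^\gamma$. Put
\[
\rho=\min\{\gamma,\;v(F,G)/2\}.
\]

\begin{proposition}[Minimax error of counting]\label{minimax}
Fix $F\ne G$.
\begin{enumerate}
\item For every configuration in $\Theta_n$, with probability at least $1-\alpha$,
\[
K-n^{\rho+o(1)}\le\widehat K\le K .
\]
If $K\ge n^{v/2+\ep}$ for a fixed $\ep>0$, then on the same event, for every fixed $d$, the cell probabilities of $\widehat F,\widehat G$, taken in a suitable order, are within $n^{v/2+o(1)}/K$ of those of $F,G$.
\item If $F$ and $G$ are not mutually singular, then for every $\ep>0$ and every estimator $\widetilde K$, which may use $F$, $G$, $c$ and $\gamma$,
\[
\liminf_{n\to\infty}\ \sup_{\Theta_n}\ \P\{|\widetilde K-K|\ge n^{\rho-\ep}\}\ge1/2 .
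\]
\item If $v>2\gamma$, then every level $\alpha$ test of $K=0$, even with $F$ and $G$ known, has power at most $\alpha+o(1)$ against some configurations in $\Theta_n$ with $K=n^{\gamma-o(1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Parts 2 and 3 are proved in the Appendix. For part 1, we work on $\Omega'$. If $v\ge2\gamma$ or $K=0$, the claim follows from $0\le\widehat K\le K\le n^\gamma$. So assume $K\ge1$, and fix $v'$ with $v<v'<2\gamma$.

\emph{Step 1. Choice of a filter.} Lemma~\ref{tilt}, with $\theta_0=\gamma-v'$ and $\theta_1=1-v'$, gives an arbitrarily large fixed $d$ and a vector $h$ such that
\begin{equation}\label{hB}
\gamma+cD(h\|g)<v',\qquad 1-cD(h\|f)+2cD(h\|g)<v' .
\end{equation}
Let $w=\ell-3$, and let $j_0$ minimize $f_j/g_j$ on the support of $g$. Put $\nu_j=\lfloor wh_j\rfloor$ for $j\ne j_0$, and assign the remainder of $w$ to $j_0$. Then $\nu/w\to h$ and $\sum_j(\nu_j/w)f_j/g_j\le1$, the sum being over the support of $g$.

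Let $p_F$ and $p_G$ be the probabilities of the counts $\nu$ in $w$ observations from $F$ and from $G$. Form a list of $w$ numbers in which $f_j/g_j$ appears $\nu_j$ times. For $i$ observations from $F$ and $w-i$ from $G$, the probability of $\nu$ is $p_G$ times the average product of $i$ entries drawn from this list without replacement. By Maclaurin's inequality, that average is at most the $i$th power of the mean of the list, which is at most one. Therefore $\pi_\nu(f,g)=p_G$. Also $R^+=Kp_G$, since every transient interval has length at least $w+3$.

\emph{Step 2. The noise level.} At most $wn^\gamma$ of the indicators $T_t$ involve an observation from $G$. Hence $\E N_\nu\le np_F+wn^\gamma p_G$. By \eqref{types} and \eqref{hB},
\[
\E N_\nu/p_G^2\le n^{v'+o(1)},\qquad 1/p_G\le n^{v'-\gamma+o(1)}\le n^{v'/2+o(1)} .
\]
Now \eqref{Omega2} gives
\begin{equation}\label{noise}
\ep_0:=\frac{2\eta_\nu}{Kp_G}\le\frac{n^{v'/2+o(1)}}{K}.
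\end{equation}

\emph{Step 3. Compatible triples.} Let $C$ be the constant of Lemma~\ref{stab}. If $\ep_0>1/C$, then $K-\widehat K\le K\le n^{v'/2+o(1)}$ by \eqref{noise}. Otherwise, take any compatible triple $(k,F',G')$. Its value of $\Phi$ for the filter $\nu$ is within $2\eta_\nu$ of the true one. Apply Lemma~\ref{stab} with $\ep=2\eta_\nu/R\le\ep_0$. After a possible interchange,
\begin{equation}\label{close}
\|f'-f\|+\|g'-g\|\le C\ep_0,\qquad k\pi_\nu(f',g')\ge R_1^+\ge Kp_G(1-C\ep_0).
\end{equation}
On the support of $g$, which contains that of $\nu$, it follows that $f'\le f+C'\ep_0g$ and $g'\le(1+C'\ep_0)g$ for a constant $C'$. Substitute these bounds in the probabilities that define $\pi_\nu(f',g')$ and expand the products. Each resulting probability is at most $\pi_\nu(f,g)=p_G$, and the coefficients sum to $(1+C'\ep_0)^w$. Therefore,
\[
k\ge K(1-C\ep_0)(1+C'\ep_0)^{-w}\ge K-(C+C'w)K\ep_0\ge K-n^{v'/2+o(1)} .
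\]
Since $v'>v$ is arbitrary, the bound for $\widehat K$ follows. If $K\ge n^{v/2+\ep}$, then $\ep_0\to0$ for $v'$ close to $v$. The claim about $\widehat F,\widehat G$ then follows from \eqref{noise} and \eqref{close} by merging cells.
\end{proof}

\begin{remark}\rm
Let $F=N(0,1)$, $G=N(\delta,1)$, $I=\delta^2/2$ and $\gamma<1/2$. Then $\psi(\lambda)=\lambda(1+\lambda)I$. The condition $v<2\gamma$ becomes $cI>I^*(\gamma)$, where
\[
I^*(\gamma)=(1-\sqrt\gamma)^2\ \text{ for }\gamma\le1/4,\qquad I^*(\gamma)=1/2-\gamma\ \text{ for }\gamma\ge1/4,
\]
is the boundary of \cite{In,DJ}. Above it, the squared relative error $n^{v-2\gamma+o(1)}$ has the exponent found in \cite{CJL} for normal mixtures. Thus unknown segment boundaries and completely unknown distributions cost nothing in the exponent. For $I^*(\gamma)<cI<1-2\gamma$, the exponent of the best distribution-free bound is
\[
u=\gamma-\big(\sqrt{cI}-\sqrt{2cI+2\gamma-1}\big)^2 .
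\]
For example, with $\gamma=0.4$, locating a positive fraction of the changes needs $cI\ge0.6$. Distribution-free counting begins at $cI=0.2$, and counting in the two-distribution model begins at $cI=0.1$.
\end{remark}

\appendix
\section{Least favorable configurations}

Consider the $N=\lfloor n/(2\ell)\rfloor-1$ {\sl slots} $((2i-1)\ell,\,2i\ell]$, $i=1,\ldots,N$. Under the prior $\Pi_\kappa$, each slot is independently a transient interval with probability $p=\kappa/N$, and all other observations follow $F$. All segments then have length at least $\ell$, the number $K$ is binomial with mean $\kappa$, and the slots are i.i.d.\ with distribution
\[
Q_p=(1-p)F^\ell+pG^\ell .
\]
We take $\kappa=n^{\gamma+o(1)}$, so that $p=n^{\gamma-1+o(1)}\le1/2$ for large $n$. When $G\ll F$, let $\Lambda=dG^\ell/dF^\ell$, and note that $\E_F\Lambda^{1+\lambda}=e^{\ell\psi(\lambda)}$. Recall that $N\chi^2(Q\|Q')\to0$ implies that the total variation distance between the $N$-fold products of $Q$ and $Q'$ tends to zero.

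\subsection{Distribution-free bounds}

\begin{proof}[Proof of Proposition~\ref{converse}, part 1]
If $u=\gamma$, the claim follows from the validity of $\widetilde J$ for a configuration with $K=\lceil n^\gamma\rceil$. Otherwise, by \eqref{u}, there are $\lambda\in(0,1)$ with $\psi(\lambda)<\infty$ and a number $s$ such that
\begin{equation}\label{schoice}
2\gamma-1+(1-\lambda)s+c\psi(\lambda)<0,\qquad \gamma-\lambda s+c\psi(\lambda)<u^++\ep .
\end{equation}
Indeed, when $s$ makes the first expression zero, the second equals $\gamma$ plus the ratio in \eqref{u}. So it suffices to take $\lambda$ nearly optimal and to decrease this $s$ slightly.

Take $\kappa=n^\gamma$, and let $\zeta=G^\ell\{\Lambda>n^s\}$. Define a second prior. Independently for each slot, with probability $p\zeta$, draw a word from $G^\ell(\,\cdot\mid\Lambda>n^s)$, and let the distributions $P_t$ in that slot be the point masses at the letters of this word. All other $P_t$ equal $F$. By Markov's inequality, the number $W$ of such slots satisfies
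\[
\E W=\kappa\zeta\le\kappa n^{-\lambda s}e^{\ell\psi(\lambda)} .
\]
Given the words, the observations are independent and have at most $(\ell+1)W$ change-points. By \eqref{schoice}, this number is at most $n^{u^++\ep}$ with probability $1-o(1)$. Since $\widetilde J$ is distribution-free, under the second prior
\begin{equation}\label{second}
\P\{\widetilde J\le n^{u^++\ep}\}\ge1-\alpha-o(1).
\end{equation}

Under this prior, a slot has distribution
\[
Q'=(1-p\zeta)F^\ell+pG^\ell(\,\cdot\cap\{\Lambda>n^s\})\ge F^\ell/2 .
\]
The density of $Q_p-Q'$ with respect to $F^\ell$ is $p(\Lambda_0-\E_F\Lambda_0)$, where $\Lambda_0=\Lambda$ on $\{\Lambda\le n^s\}$ and $\Lambda_0=0$ elsewhere. Hence, by \eqref{schoice},
\[
N\chi^2(Q_p\|Q')\le2Np^2\,\E_F\Lambda_0^2\le2Np^2n^{(1-\lambda)s}e^{\ell\psi(\lambda)}\to0 .
\]
So \eqref{second} also holds under $\Pi_\kappa$. There $J=2K\ge n^\gamma$ with probability $1-o(1)$, and therefore \eqref{second} holds for some configurations with $J\ge n^\gamma$.
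\end{proof}

\subsection{Location of changes}

\begin{proof}[Proof of Proposition~\ref{converse}, part 2]
Take $\kappa=n^\gamma$ and $cD(G\|F)<s<1-\sigma$. Under $\Pi_\kappa$, a slot with $\Lambda\le n^s$ is a transient interval with posterior probability at most $2pn^s$. The selected points meet at most $n^\sigma$ slots. So the expected number of transient intervals that they meet is at most
\[
2pn^{s+\sigma}+\kappa\,G^\ell\{\Lambda>n^s\}=o(\kappa),
\]
by the law of large numbers. Since $K\ge\kappa/2$ with probability $1-o(1)$, the claim follows.
\end{proof}

\subsection{Estimation and testing with known distributions}

\begin{proof}[Proof of Proposition~\ref{minimax}, parts 2 and 3]
{\it Case 1: $v>\gamma$.} The maximizer $\lambda$ in \eqref{v} is positive and $\psi(\lambda)<\infty$. Let $\kappa=n^\gamma/(4\ell)$, and compare $\Pi_\kappa$ with $\Pi_{\kappa'}$, where $p'=\kappa'/N$. The function $1-p+p\Lambda$ is at least $1/2$ and at least $(p\Lambda)^{1-\lambda}/2$. Together with $(\Lambda-1)^2\le1+\Lambda^2$, this gives
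\begin{align}
N\chi^2(Q_{p'}\|Q_p)&=N(p'-p)^2\,\E_F\frac{(\Lambda-1)^2}{1-p+p\Lambda}\notag\\
&\le4N(p'-p)^2p^{\lambda-1}e^{\ell\psi(\lambda)}=(\kappa'-\kappa)^2\,n^{-v+o(1)} .\label{chi}
\end{align}
If $v>2\gamma$, the right side tends to zero for $\kappa'=0$. With probability $1-o(1)$ under $\Pi_\kappa$, the configuration belongs to $\Theta_n$ and $K\ge\kappa/2$. This proves part 3.

For part 2, we may take $\ep$ so small that $\rho-\ep>\gamma/2$. Let $\kappa'=\kappa+4n^{\rho-\ep}=(1+o(1))\kappa$. Since $2\rho\le v$, the right side of \eqref{chi} tends to zero. Under each of the two priors, with probability $1-o(1)$, the configuration belongs to $\Theta_n$ and $K$ is within $n^{\rho-\ep}$ of its mean. The events $|\widetilde K-\kappa|<2n^{\rho-\ep}$ and $|\widetilde K-\kappa'|<2n^{\rho-\ep}$ are disjoint. Hence the probabilities of $|\widetilde K-K|\ge n^{\rho-\ep}$ under the two priors sum to at least $1-o(1)$.

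{\it Case 2: $v=\gamma$,} so that $\rho=\gamma/2$. Arrange $k=\lfloor n^\gamma/(2\ell+3)\rfloor$ groups, each preceded and followed by at least three observations from $F$. A group consists of $\ell$ observations from $G$, a middle triple, and $\ell$ more observations from $G$. An independent fair coin decides whether the triple follows $F^3$ or $G^3$. All these configurations belong to $\Theta_n$, and $K-k$ is the number of triples from $F^3$.

Since $F$ and $G$ are not mutually singular, $F^3=\theta H+(1-\theta)H_F$ and $G^3=\theta H+(1-\theta)H_G$ for some distributions $H,H_F,H_G$ and some $\theta>0$. Reveal the data, the set of triples drawn from $H$, and the coins of all other triples. The remaining coins are conditionally independent and fair. With probability $1-o(1)$ there are at least $\theta k/2$ of them, and then every value of $K$ has conditional probability $O(k^{-1/2})$. Therefore $\P\{|\widetilde K-K|<n^{\gamma/2-\ep}\}\to0$, which completes the proof.
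\end{proof}

\end{document}
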